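# The Optimal Scheduler for a Two-User Three-State Markov Downlink with Ordered Reversible or Totally Nonnegative Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**

A base station serves one of two users in each slot and learns only the channel state of the user it served. The channels are independent copies of a stationary three-state Markov chain. Murugesan and Schniter described the greedy policy for this system. We determine the optimal policy, for all nondecreasing rewards, when the chain is reversible and satisfies their ordering conditions, and also when its transition matrix is totally nonnegative. The optimal scheduler retains a user that reports the best state and drops a user that reports the worst. After the middle state it compares the time since its last switch with one of two thresholds. This holds for every discount factor and for the long-run average. The sum reward capacity is therefore a maximum over two integer parameters, each possibly infinite. For the ordered reversible chains we obtain an explicit necessary and sufficient condition for the round robin greedy policy to be optimal. The structure does not extend to four states: for some four-state birth–death channels, every policy that retains a user in the best state is strictly suboptimal.

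## 1 Introduction

When channel information comes only from the feedback of the scheduled user, each decision determines both the present throughput and what the scheduler will know later. For identical, positively correlated two-state channels, these two aims do not conflict. The greedy policy is optimal for two users [2, 3] and for any number of users [4]. With two users it even matches a genie-aided scheduler that learns both channel states after every slot [3].

Murugesan and Schniter [1] studied two users with three-state channels and observed that this equivalence is lost. After a report of the middle state, the waiting user may be either better or worse. They derived the structure of the greedy policy and bounded the capacity. For a family of rank-two transition matrices, they showed that the greedy policy is best among the policies that never drop a user in the best state. They expected, but did not prove, that this restriction costs nothing. It is a restless analogue of the stay-on-a-winner rule for Bernoulli bandits [5].

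Later work on multi-state channels has mostly followed two lines; see the survey [6]. One gives sufficient conditions for greedy optimality. Ouyang and Teneketzis [7] require the beliefs to remain stochastically ordered and the rewards to be well separated, and Wang [8] treats imperfect observations. The other line studies indices for the relaxed single-user problem, including three-state chains with totally positive transitions [9, 10]. Waiting-time rules have also been analyzed for two-state channels with switching costs [11]. To our knowledge, the optimal policy for the system of [1] has not been determined where the greedy policy fails.

We determine it for the two classes of channels defined in Section 2.1. The main step is to prove that, from a steady-state start, dropping a user in the best state is never needed. Such a move loses immediate reward but gains information about the other user, so the two effects must be compared. We express the value of that information through the regret relative to the genie, and bound it along the belief trajectories that actually occur. We then show that the remaining decision has a threshold form.

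Section 2 gives the model. Section 3 derives the optimal policy, and Section 4 the sum reward capacity. Section 5 treats the greedy policy, and Section 6 gives the four-state counterexample. Section 7 concludes. The longer proofs are in the appendices.

## 2 Problem Setup

### 2.1 Channel Model - Probability Transition Matrix

The two channels are independent Markov chains on $\{1,2,3\}$ with a common irreducible transition matrix $P=(p_{ij})$. Both start in the steady state $\pi$. We write $e_i$ for the unit row vectors and $\mathbf p_i=e_iP$. The ordering conditions of [1] are

$$p_{11}\ge p_{21}\ge p_{31},\qquad p_{22}\ge p_{12}\ge p_{32},\qquad p_{33}\ge p_{23}\ge p_{13}. \tag{1}$$

**Assumption.** Except in Section 6, at least one of the following holds.

- **(H1)** $P$ satisfies (1) and
$$p_{21}\pi_3\ge p_{23}\pi_1. \tag{2}$$
- **(H2)** $P$ is totally nonnegative, that is, all its minors are nonnegative.

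For a reversible chain, (2) is equivalent to $p_{12}\ge p_{32}$. So (H1) covers every reversible chain satisfying (1), including the birth–death chains commonly used for quantized fading [12] whenever they satisfy (1). Condition (H2) requires neither (1) nor reversibility. It holds for every sampled continuous-time birth–death chain [13].

Put $a=p_{11}-p_{21}$, $b=p_{33}-p_{23}$, $c=p_{23}-p_{13}$ and $d=p_{21}-p_{31}$. Then $a-c=p_{22}-p_{12}$ and $b-d=p_{22}-p_{32}$. Under either hypothesis,

$$a,b,c,d\ge0,\qquad ab-cd=\det P\ge0. \tag{3}$$

On row vectors with zero sum, $P$ acts as the matrix with rows $(a,c)$ and $(d,b)$. Its eigenvalues are therefore $1>\lambda_1\ge\lambda_2\ge0$. Since $P$ is stochastically monotone, $P^k(j,1)\le P^k(1,1)$, the sequence $P^k(1,1)$ decreases to $\pi_1$, and $P^k(1,3)$ increases to $\pi_3$; compare [1, Lemmas 2–4]. Either hypothesis also gives $p_{23}p_{32}\le p_{22}$ and, with irreducibility, $p_{21},p_{22},p_{23}>0$.

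### 2.2 Scheduling Problem

One user is served in each slot. If its state is $i$, the system earns $\alpha_i$ and the scheduler receives the feedback $F_i$. Here $0=\alpha_1\le\alpha_2\le\alpha_3=1$. A policy may use all past feedback and may randomize. Its *sum reward* $\eta$ is the upper limit of its expected reward per slot.

Let $f=P\alpha$, $\Delta_1=f_2-f_1$ and $\Delta_2=f_3-f_2$. Then $\Delta_1=a\alpha_2+c(1-\alpha_2)$ and $\Delta_2=d\alpha_2+b(1-\alpha_2)$. Both are nonnegative, and (3) gives

$$a\Delta_2\ge d\Delta_1. \tag{4}$$

### 2.3 Formal Problem Definition

*Beliefs.* We describe a user by the conditional distribution of its state in the slot just completed. The belief of the waiting user is $\pi$ or one of

$$z_k=e_1P^k,\qquad x_k=e_2P^k,\qquad y_k=e_3P^k .$$

*Value function.* For a discount factor $\beta\in[0,1)$, the optimal discounted reward satisfies

$$V(u,w)=\max\{Q(u,w),Q(w,u)\},\qquad Q(u,w)=uf+\beta\sum_i(uP)_i\,V(e_i,wP). \tag{5}$$

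The function $V$ is symmetric and convex in each argument [14]. It is jointly continuous in $(u,w,\beta)$, because value iteration converges locally uniformly. The function $Q$ is linear in its first argument.

*Advantage of retaining.* Suppose that the served user has reported $F_i$ and the waiting user has belief $w$. Define

$$A_i(w)=Q(e_i,w)-Q(w,e_i),\qquad D_{ij}=A_i(e_j)=-D_{ji}.$$

Each $A_i$ is convex. Retaining is optimal when $A_i(w)\ge0$, and switching is optimal when $A_i(w)\le0$.

## 3 Structure of the Optimal Policy

We distinguish two types of channel. The classification does not involve the rewards.

- **Type A:** (2) holds.
- **Type B:** (2) fails, so that $P$ satisfies (H2).

Write $w\succeq w'$ if $w_1w'_l\le w'_1w_l$ for $l=2,3$.

**Lemma 1.**

(i) *For any belief $w$ and column vector $v$, the increments $\delta_k=s_{k+1}-s_k$ of $s_k=wP^kv$ obey at least one of two rules:*

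- (a) *for all $k$, $\delta_k\ge0$ implies $\delta_{k+1}\ge0$;*
- (b) *for all $k$, $\delta_k\le0$ implies $\delta_{k+1}\le0$.*

(ii) *In type A, the ratio $x_k(3)/x_k(1)$, $k\ge1$, is nondecreasing, with limit $\pi_3/\pi_1$.*

(iii) *In type B, $x_k\succeq x_{k+1}$, $z_{k+1}\succeq z_k$, and $y_k\succeq x_n$ for $0\le k\le n$.*

Thus the odds of state 3 against state 1, for a user left in state 2, improve with time in type A and deteriorate in type B.

The next three lemmas assume $\Delta_1,\Delta_2>0$ and $0<\beta<1$.

**Lemma 2.** *$D_{21}$, $D_{31}$ and $D_{32}$ are positive. Consequently $A_1(w)\le0$ for every $w$.*

**Lemma 3.** *$A_3(w)\ge0$ for $w=\pi$ and for all $w=z_k$ and $w=x_k$.*

Lemma 3 makes no claim about the beliefs $y_k$. Its proof allows the optimal policy to drop a best-state user there, and shows that the scheduler never needs to enter those beliefs.

**Lemma 4.** *There are $t_1,t_2\in\{1,2,\dots,\infty\}$ such that, for integers $k\ge1$:*

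- *$A_2(z_k)\le0$ if and only if $k\ge t_1$;*
- *in type A, $A_2(x_k)\le0$ if and only if $k\ge t_2$;*
- *in type B, $A_2(x_k)\le0$ if and only if $k<t_2$.*

Let $k$ be the number of consecutive slots for which the current user has been served. The **timer policy** with parameters $t=(t_1,t_2)$ acts as follows.

- After $F_3$, retain the user.
- After $F_1$, switch.
- After $F_2$, if the waiting user last reported $F_1$, switch exactly when $k\ge t_1$.
- After $F_2$, if the waiting user last reported $F_2$, switch exactly when $k\ge t_2$ (type A) or $k<t_2$ (type B).
- After $F_2$, if the waiting user has never been served, switch exactly when $t_1<\infty$.

The *round robin policy* is the timer policy that never switches after $F_2$.

**Theorem 5.** *Assume (H1) or (H2). For every $\alpha_2\in[0,1]$ and $\beta\in(0,1)$, some timer policy maximizes the discounted reward from the steady state among all policies.*

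*Proof.* If $\Delta_2=0$, round robin always serves a user whose previous state has the larger value of $f$. No policy can do better, even with the genie. If $\Delta_1=0$, the same holds for the timer policy that always switches after $F_2$.

Otherwise take $t_1,t_2$ from Lemma 4. This timer policy never drops a user after $F_3$, so the waiting user's belief is always $\pi$, $z_k$ or $x_k$. By continuity, $A_2(\pi)\le0$ if $t_1<\infty$, and $A_2(\pi)\ge0$ otherwise. Lemmas 2–4 now show that the policy attains the maximum in (5) at every state it reaches. $\square$

## 4 Sum Reward Capacity and Comparison with the Genie-aided System

Call a slot *regenerative* if both channels are in state 1. These slots do not depend on the policy, and their mean spacing is $\pi_1^{-2}$. After such a slot, every timer policy switches and restarts its clock. By symmetry of the users, the cycles between regenerative slots are independent and identically distributed. Let $R(t)$ be the reward earned in one cycle by the timer policy $t$. Its sum reward is $\pi_1^2\,\mathbb E R(t)$.

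**Theorem 6.** *Under (H1) or (H2), some timer policy maximizes the sum reward among all policies. The sum reward capacity is*

$$\eta^*=\pi_1^2\max_{t\in\{1,2,\dots,\infty\}^2}\mathbb E R(t). \tag{6}$$

*Proof.* Let $W_m$ be the optimal expected reward over $m$ slots. Every policy has $\eta\le\sup_m W_m/m$. The channels are stationary, so repeating an optimal $m$-slot policy earns $W_m$ in each block. Hence

$$\liminf_{\beta\to1}(1-\beta)V(\pi,\pi)\ge\sup_m W_m/m .$$

Take $\beta_i\to1$, with optimal timers $t^i$ from Theorem 5. Pass to a subsequence along which each coordinate of $t^i$ is constant or tends to infinity, and call the limit $t$. On any fixed finite cycle, the policies $t^i$ and $t$ agree for large $i$.

Let $\tau$ be the cycle length and $r_1,\dots,r_\tau$ the rewards in the cycle under $t^i$. The renewal equation and dominated convergence give

$$\lim_i(1-\beta_i)V(\pi,\pi)=\lim_i\frac{1-\beta_i}{1-\mathbb E\beta_i^{\tau}}\;\mathbb E\sum_{n=1}^{\tau}\beta_i^{\,n-1}r_n=\frac{\mathbb E R(t)}{\mathbb E\tau}.$$

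So the timer policy $t$ is optimal. $\square$

A timer policy needs to count only up to its largest finite threshold. Each term in (6) is therefore obtained from a finite linear system.

Let $\eta_G$ be the capacity of the genie-aided system, which is the upper bound of [1, Proposition 9]. After $F_1$ or $F_3$, a timer policy chooses as well as the genie does. Hence $\eta_G-\eta^*$ is the minimum over $t$ of $\Delta_1\phi_1+\Delta_2\phi_3$. Here $\phi_1$ is the frequency of switching after $F_2$ while the other user is in state 1, and $\phi_3$ is the frequency of retaining after $F_2$ while the other user is in state 3.

## 5 On the Optimality of the Greedy Policy

Define

$$\Gamma_2=\frac{\Delta_2}{1-p_{22}p_{33}+p_{23}p_{32}},\qquad \Gamma_1=\Delta_1+(p_{12}p_{23}-p_{13}p_{22})\Gamma_2 .$$

**Proposition 7.** *Assume (H1) or (H2). In type A, round robin maximizes the sum reward if and only if*

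$$\pi_1\Gamma_1\ge\pi_3\Gamma_2. \tag{7}$$

*In type B, (7) is necessary, and $p_{21}\Gamma_1\ge p_{23}\Gamma_2$ is sufficient.*

The greedy policy is round robin when $\mathbf p_2\alpha\ge\pi\alpha$ [1, Proposition 5]. In that regime, (7) settles greedy optimality for all reversible chains satisfying (1). In the other regime, the greedy policy switches after $F_2$ when $w_3\Delta_2>w_1\Delta_1$. The ratio $w_3/w_1$ is monotone along $z_k$ and along $x_k$, so this is again a timer policy. It is optimal exactly when its timers attain (6).

For example, let $P$ have rows $(0.9,0.1,0)$, $(0.1,0.8,0.1)$ and $(0,0.1,0.9)$. The greedy policy is round robin for $\alpha_2\ge1/2$. Round robin is optimal exactly for $\alpha_2\ge109/128$.

Conjecture 13 of [1] is a special case of Proposition 7. There $p_{12}=p_{22}=p_{32}$, so (1) implies (H2), and $(\Gamma_1,\Gamma_2)$ is a positive multiple of $(c,b)$. The hypothesis $p_{23}p_{31}\ge p_{21}p_{13}$ reads $p_{21}c\ge p_{23}b$. This also implies (7), because $(1-b-c)(\pi_1c-\pi_3b)=p_{21}c-p_{23}b$ and $b+c<1$.

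## 6 Failure of the Structure with Four States

Consider the same scheduling problem with four channel states. Call a policy *retaining* if it always keeps a user that reports $F_4$.

**Theorem 8.** *For every $M>0$ there is an irreducible, totally nonnegative, four-state birth–death channel with nondecreasing rewards such that every retaining policy satisfies*

$$\eta<\eta^*\qquad\text{and}\qquad \eta_G-\eta\ge M(\eta_G-\eta^*).$$

In the construction, state 2 warns of an approaching outage. Occasional checks of the waiting user are cheap and catch this warning. A retaining policy cannot make these checks while it serves a user in state 4.

## 7 Conclusion

For two users with three-state channels satisfying (H1) or (H2), an optimal scheduler needs only one clock and two thresholds. This gives the sum reward capacity and, in type A, an exact test for the optimality of round robin. The rule of retaining a best-state user can already fail with four states.

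We have not settled the matrices that satisfy (1) but neither (2) nor (H2). All of these are non-reversible. We also do not treat more than two users.

## A Proof of Lemma 1

If $u$ is a row vector with zero sum, the Cayley–Hamilton theorem shows that $h_k=uP^kv$ satisfies

$$h_{k+1}=\lambda_2h_k+\lambda_1^k(h_1-\lambda_2h_0). \tag{8}$$

The last term has constant sign. Taking $u=wP-w$ proves (i).

Let $\varphi_l(k)=x_k(l)/\pi_l$. The sequence $\varphi_1-\varphi_3$ satisfies (8), with $u=e_2-\pi$, and starts at zero. It therefore keeps the sign it has at $k=1$. So $\varphi_1\ge\varphi_3$ in type A and $\varphi_3\ge\varphi_1$ in type B.

In type B we also have $\varphi_2\ge\varphi_1$. To see this, consider the matrix with $(l,i)$ entry $\pi_iP^k(i,l)/\pi_l$. It is stochastic and totally nonnegative, so its own parameters $a',b',c',d'$ satisfy (3). The numbers $\pi_2(\varphi_2-\varphi_1)=a'-c'$ and $\pi_2(\varphi_2-\varphi_3)=b'-d'$ cannot both be negative. Hence $\varphi_2\ge\min(\varphi_1,\varphi_3)=\varphi_1$.

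Now suppose that $\varphi_l\ge\varphi_{l'}$ for all $k$, where $l'\ne2$. We claim that

$$x_{m+1}(l)\,x_m(l')\le x_m(l)\,x_{m+1}(l').$$

For $m=0$ the left side vanishes. For $m\ge1$, put $s_k=x_k(l)x_m(l')-x_k(l')x_m(l)$, so that $s_0\ge0=s_m\ge\lim s_k$. If $s_{m+1}>0$, then $\delta_m>0$ and a later increment is negative. Rule (b) must then hold, so all earlier increments are positive. This gives $s_0<s_m$, a contradiction.

The pair $(l,l')=(1,3)$ gives (ii). The pairs $(2,1)$ and $(3,1)$ give $x_k\succeq x_{k+1}$ in type B. Finally, $z_{k+1}$ and $x_n$, for $n\ge k$, are mixtures of the rows of $P^k$. This matrix is totally nonnegative, with first row $z_k$ and last row $y_k$. The rest of (iii) follows. $\square$

## B Proof of Lemma 2

Let $J_i(w)$ be the value of being told the waiting user's state. Since $V(e_i,w)=Q(w,e_i)+A_i^+(w)$,

$$J_i(w):=\sum_jw_jV(e_i,e_j)-V(e_i,w)=\sum_jw_jD_{ij}^+-A_i^+(w)\ \ge0. \tag{9}$$

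Put $I_{ij}=\beta\sum_lp_{il}J_l(\mathbf p_j)\ge0$. From (5) and the symmetry of $V$,

$$D_{ij}=f_i-f_j+I_{ji}-I_{ij}. \tag{10}$$

Also from (5), there are column vectors $g_i$ such that

$$A_i(w)=wg_i+\beta\sum_lp_{il}A_l^+(wP). \tag{11}$$

### B.1 Estimates when $D_{21},D_{31},D_{32}\ge0$

Assume these three inequalities. Write $D=D_{21}$ and $C=A_2^+$. Convexity gives $A_1\le0$, $J_1=0$ and $C(w)\le w_1D$. Set

$$\theta=\beta p_{33},\quad q_k=\beta p_{32}\theta^{k-1},\quad q=\sum_{k\ge1}q_k,\quad \kappa=1-\beta p_{31},\quad U_j=\sum_{k\ge1}q_kP^k(j,1).$$

Then $U_j\le qp_{11}$, and

$$\kappa-q=\frac{1-\beta+\beta p_{31}\theta}{1-\theta}\ge0. \tag{12}$$

We remove the linear term from (11) for $i=3$. Let $\xi$ solve $\xi=g_3+\theta P\xi$, and define the convex function $T(w)=A_3^+(w)-w\xi$. Then

$$A_3(w)=w\xi+S(w),\qquad S(w):=\beta p_{32}C(wP)+\theta T(wP),\qquad T(w)=\max\{S(w),-w\xi\}. \tag{13}$$

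Iterating $T\ge S$ gives

$$T(w)\ge S(w)\ge\sum_{k\ge1}q_kC(wP^k)\ge0. \tag{14}$$

Since $D_{3j}\ge0$, we have $T_j:=T(e_j)=S(e_j)$ and $\xi_j=D_{3j}-T_j$. Also $J_3(w)=\sum_jw_jT_j-T(w)$. Convexity gives $T_j\le\beta p_{32}p_{j1}D+\theta\sum_lp_{jl}T_l$, and iteration yields

$$T_j\le DU_j. \tag{15}$$

Next,

$$I_{31}=\beta p_{32}p_{11}D+\theta\sum_lp_{1l}T_l-T_1\le DU_1-T_1.$$

Hence (10) gives

$$\xi_1\ge\Delta_1+\Delta_2-DU_1. \tag{16}$$

Both $J_2$ and $J_3$ are at most $D$. So $D\le\Delta_1+I_{12}\le\Delta_1+(1-p_{11})D$, that is, $\Delta_1\ge p_{11}D$. We conclude that

$$\xi_1\ge\Delta_2,\qquad \Delta_2\ge dD. \tag{17}$$

The first inequality follows from (16). If $a>0$, the second follows from (4) and $\Delta_1\ge aD$. If $a=0$, then $\Delta_1>0$ forces $c>0$, and (3) forces $d=0$.

### B.2 Continuation in the discount factor

The numbers $D_{21},D_{31},D_{32}$ are continuous in $\beta$ and positive at $\beta=0$. Suppose that one of them vanishes for some $\beta<1$, and take the smallest such $\beta$. Section B.1 applies there. In particular, $D_{31}=\xi_1+T_1\ge\Delta_2>0$.

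If $D_{21}=0$, then all $J_i$ vanish, and (10) gives $D_{21}=\Delta_1>0$.

If $D_{32}=0$, then $D_{ij}\ge0$ for $i=2,3$ and all $j$. For these $i$, (9) and (11) give

$$J_i(w)\le\sum_jw_jA_i(e_j)-A_i(w)=\beta\sum_lp_{il}\Big[J_l(wP)-\sum_jw_jJ_l(\mathbf p_j)\Big]\le\beta\max_l\sup J_l .$$

Again all $J_i$ vanish, and (10) gives $D_{32}=\Delta_2>0$. Both cases are contradictory. $\square$

## C Proof of Lemma 3

By Lemma 2, Section B.1 applies. From (13) and $D_{32}\ge0$,

$$A_3(w)\ge w_1\xi_1-w_2T_2-w_3T_3+S(w). \tag{18}$$

The main estimate is the following.

**Claim.** *Let $m\ge1$ and $w=x_m$. If $A_3(x_k)\ge0$ for $1\le k<m$, then*

$$w_2T_2+w_3T_3\le(\kappa-U_1)w_1D+\theta T(w)+(1-\theta)S(w). \tag{19}$$

### C.1 The claim implies the lemma

For $m=1$ the hypothesis is empty. Together with (15) and $S\le T$, the claim gives $J_3(\mathbf p_2)\le p_{21}D$. The same bound holds for $J_2(\mathbf p_2)$, so $I_{12}\le\beta p_{21}D$. By (10) and (17),

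$$\Delta_1+\Delta_2\ge(1-\beta p_{21}+d)D\ge\kappa D .$$

Thus (16) gives $\xi_1\ge(\kappa-U_1)D$.

If $w=z_m$ or $w=\pi$, then $(wP^k)_1\le w_1$. By (12), (15) and (18),

$$A_3(w)\ge D\Big(\kappa w_1-\sum_kq_k(wP^k)_1\Big)\ge(\kappa-q)w_1D\ge0.$$

For $w=x_m$ we use induction on $m$. Inequalities (18) and (19) give

$$A_3(w)\ge-\theta\,(T(w)-S(w))=\theta\min\{A_3(w),0\}.$$

Since $\theta<1$, this forces $A_3(w)\ge0$.

### C.2 Proof of the claim in type B

First we show that

$$w\succeq w'\quad\text{implies}\quad C(w)\le C(w'). \tag{20}$$

If $w_1=0$, then $C(w)=0$. Otherwise $w$ is a convex combination of $w'$, $e_2$ and $e_3$, with weight $w_1/w_1'$ on $w'$. Since $C$ is convex and vanishes at $e_2$ and $e_3$, (20) follows.

Let $\mathcal B_n=\{x_k,y_k:0\le k\le n\}$. For $w\in\mathcal B_n$ we have $wP\in\mathcal B_{n+1}$, and $C(w)\le C(x_n)$ by Lemma 1(iii). Put $S_n^0=\sum_kq_kC(x_{n+k})$. Let $\epsilon$ be the supremum of $(S(w)-S_n^0)^+$ over all $n$ and all $w\in\mathcal B_n$.

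Since $\xi_1\ge0$ and $e_2,e_3\in\mathcal B_n$,

$$-w\xi\le w_2T_2+w_3T_3\le S_n^0+\epsilon .$$

By (13), $T\le S_n^0+\epsilon$ on $\mathcal B_n$. Therefore, for $w\in\mathcal B_n$,

$$S(w)\le\beta p_{32}C(x_{n+1})+\theta(S^0_{n+1}+\epsilon)=S_n^0+\theta\epsilon .$$

Hence $\epsilon=0$, and (14) gives $T_2,T_3\le S_m^0\le S(x_m)$. This implies (19), because $S\le T$ and $U_1\le q\le\kappa$.

### C.3 Proof of the claim in type A

Write $\sigma_k=x_k(1)$, so that $w_1=\sigma_m$. Define

$$Y=\sum_{k=1}^mq_k\sigma_k,\qquad Z=\sum_{k\ge1}q_k\sigma_{m+k}=\sum_jw_jU_j .$$

Then $U_2=Y+\theta^mZ$. If $Z\le\kappa w_1$, then (19) follows directly from (15).

Assume from now on that $Z>\kappa w_1$. Since $\kappa\ge q$, some $\sigma_l$ with $l>m$ exceeds $\sigma_m$. Also $\sigma_1>\sigma_0$. Under either rule of Lemma 1(i), it follows that $\sigma_0\le\dots\le\sigma_m$.

By hypothesis, $T=S$ at $x_0,\dots,x_{m-1}$. Iterating (13) gives

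$$T_2=\sum_{k=1}^mq_kC(x_k)+\theta^mT(w)\le DY+\theta T(w).$$

In view of (15), it now suffices to prove

$$w_1U_1+w_2Y+w_3U_3\le\kappa w_1. \tag{21}$$

This inequality involves only $P$ and $\beta$.

Let $\Phi=w_1/\pi_1$ and $E=w_2-\Phi\pi_2$. Lemma 1(ii) gives $w_3\le\Phi\pi_3$, and stationarity gives $\sum_j\pi_jU_j=q\pi_1$. So the left side of (21) is at most

$$qw_1+w_2Y-\Phi\pi_2U_2=qw_1+EY-\Phi\pi_2\theta^mZ .$$

If $E\le0$, we are done. For $E>0$ we prove below that

$$E\sum_{k=1}^mp_{32}p_{33}^{k-1}\le\Phi\pi_2\,p_{33}^m. \tag{22}$$

Now $Y\le w_1\sum_{k\le m}p_{32}p_{33}^{k-1}$, $Z>\kappa w_1$ and $\Phi\pi_2<w_2\le1$. Hence (22) gives

$$EY-\Phi\pi_2\theta^mZ\le w_1(p_{33}^m-\kappa\theta^m).$$

Finally, by (12),

$$p_{33}^m-\kappa\theta^m=(p_{33}^m-\theta^m)+\beta p_{31}\theta^m\le\frac{1-\beta}{1-\theta}+\beta p_{31}\theta\le\kappa-q.$$

This proves (21).

### C.4 Proof of (22)

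For $k\le m$, put $E_k=x_k(2)-\Phi\pi_2$ and $r_l=\Phi\pi_l-x_k(l)$ for $l=1,3$. Since $\sigma_k\le\sigma_m$, Lemma 1(ii) gives $r_3/\pi_3\ge r_1/\pi_1\ge0$. Moreover,

$$r_1+r_3=E_k+\Phi-1,\qquad E_{k+1}=p_{22}E_k-p_{12}r_1-p_{32}r_3 .$$

As $E_m=E>0$, all of $E_0,\dots,E_m$ are positive. They are also at least $\psi:=(1-\Phi)^+$. Define

$$\bar p=\frac{\pi_1p_{12}+\pi_3p_{32}}{\pi_1+\pi_3}=\frac{\pi_2(1-p_{22})}{1-\pi_2},\qquad\gamma=\min\{p_{32},\bar p\},\qquad\nu=p_{22}-\gamma .$$

We have $p_{12}r_1+p_{32}r_3\ge\gamma(r_1+r_3)$. This is immediate if $p_{12}\ge p_{32}$, and otherwise it follows from $r_3/\pi_3\ge r_1/\pi_1$. The inequality $\gamma\le\bar p$ is equivalent to $\gamma\le\pi_2(1-\nu)$. Therefore

$$E_{k+1}-\pi_2\psi\le\nu(E_k-\pi_2\psi),\qquad k<m.$$

Each $E_k-\pi_2\psi$ is at least $(1-\pi_2)E_k>0$, so $\nu>0$. Also $E_0-\pi_2\psi\le1-\pi_2$. Hence $\psi\le E\le\nu^m$, so that $\Phi\ge1-\nu^m$ and

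$$\frac{\Phi\pi_2}{E}\ge\frac{\pi_2(1-\nu^m)}{\nu^m}\ge\sum_{i=1}^m\gamma\nu^{-i}.$$

To obtain (22), it remains to check that $\nu\le p_{33}$ and $\gamma/\nu\ge p_{32}/p_{33}$.

If $p_{12}\ge p_{32}$, then $\gamma=p_{32}$ and $\nu=b-d\le p_{33}$, so both inequalities hold.

Otherwise (H2) holds, and (2) gives $\gamma=\bar p\ge\pi_2p_{23}/\pi_3$. Using $p_{13}p_{22}\le p_{12}p_{23}$,

$$\pi_3(1-p_{33})p_{22}=(\pi_1p_{13}+\pi_2p_{23})p_{22}\le p_{23}(\pi_1p_{12}+\pi_2p_{22})\le p_{23}\pi_2 .$$

So $\gamma\ge(1-p_{33})p_{22}$ and $\nu\le p_{22}p_{33}$. Both inequalities follow. $\square$

## D Proof of Lemma 4

In type B, Lemma 1(iii) and (20) show that $C(z_k)$ is nonincreasing and $C(x_k)$ is nondecreasing. This proves the lemma in that case.

Assume type A. By (11) and (13),

$$A_2(w)=w\zeta+H(wP),\qquad H=\beta p_{22}C+\beta p_{23}T\ge0, \tag{23}$$

where $\zeta=g_2+\beta p_{23}P\xi$. Since $A_2(e_2)=0$ and $A_2(e_3)<0$, we have $\zeta_2,\zeta_3\le0$.

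Let $w^k$ denote either $x_k$ or $z_k$, and put $s_k=w^k\zeta$. By Lemma 3, $T=S$ along this sequence. We must rule out

$$A_2(w^m)\le0<A_2(w^{m+1})\quad\text{for some }m\ge1.$$

Suppose that this occurs. Then $H(w^{m+1})>0$, so $s_m<0$. Moreover, $s_l>0$ for some $l>m$. Otherwise, by (13) and (23), the supremum of $\max\{C(w^k),T(w^k)\}$ over $k>m$ would be at most $\beta$ times itself, and hence zero.

*The sequence $x_k$.* If $s_1<s_0$, then $p_{21}\zeta_1+p_{23}\zeta_3<(1-p_{22})\zeta_2\le0$. Lemma 1(ii) would then give $s_k\le0$ for all $k$. So $s_1\ge s_0$, and either rule of Lemma 1(i) gives $s_0\le\dots\le s_m$.

Whenever $C(x_k)=0$, the inequality $p_{23}p_{32}\le p_{22}$ gives

$$H(x_k)=\beta p_{23}S(x_k)\le\beta H(x_{k+1}).$$

Hence, if $1\le k\le m$ and $A_2(x_k)\le0$,

$$A_2(x_{k-1})\le A_2(x_k)-(1-\beta)H(x_{k+1}).$$

Descending from $k=m$ yields $A_2(e_2)<0$, a contradiction.

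*The sequence $z_k$.* Since $s_l>0$, we have $s_0=\zeta_1>0$. So a negative increment precedes a positive one, and rule (a) holds. Thus $\pi\zeta\ge s_l>0$ and $A_2(\pi)>0$. By continuity and the previous case, $A_2(x_k)>0$ for all $k\ge1$.

Let the column vectors $v,v'$ solve

$$v=\zeta+\beta P(p_{22}v+p_{23}v'),\qquad v'=\beta P(p_{32}v+p_{33}v').$$

Iterate (13) and (23), using $C\ge A_2$ and $T\ge S$. This gives $A_2(w)\ge wv$ for all $w$. Equality holds at every $x_k$, because $C=A_2$ and $T=S$ along that sequence.

Hence $v_2=0$, $v_3<0$ and $\pi v=A_2(\pi)>0$, so $v_1>0$. Since $z_m(1)\ge\pi_1$ and $z_m(3)\le\pi_3$, we obtain $A_2(z_m)\ge z_mv\ge\pi v>0$. This is again a contradiction. $\square$

## E Proof of Proposition 7

Under round robin, consider the previous states $(i,j)$ of the user about to be served and of the other user. This finite chain reaches $(1,1)$ from every state. So there is a relative value function $h$ with

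$$h(i,j)+\eta_{RR}=f_i+\sum_{k,l}p_{ik}p_{jl}\,\tilde h(k,l),$$

where $\eta_{RR}$ is the sum reward of round robin, $\tilde h(1,l)=h(l,1)$, and $\tilde h(k,l)=h(k,l)$ for $k\ne1$.

We have $\tilde h(k,l)=\tilde h(l,k)$ unless $\{k,l\}=\{2,3\}$. Therefore

$$h(i,j)-h(j,i)=f_i-f_j+(p_{i3}p_{j2}-p_{i2}p_{j3})\,\big(h(3,2)-h(2,3)\big).$$

It follows that $h(3,2)-h(2,3)=\Gamma_2\ge0$ and $h(2,1)-h(1,2)=\Gamma_1$.

A timer policy departs from the round robin rule only by switching after $F_2$. Summing the equation for $h$ over $m$ slots shows that its expected reward is

$$m\eta_{RR}+\mathbb E\sum(w_3\Gamma_2-w_1\Gamma_1)+O(1).$$

The sum runs over those switches, and $w$ is the waiting user's belief.

By Lemma 1 and Section 2.1, every such belief has $w_3/w_1\le\pi_3/\pi_1$ in type A and $w_3/w_1\le p_{23}/p_{21}$ in type B. Under the stated sufficient conditions, no term is positive. Theorem 6 then shows that round robin is optimal.

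Suppose that (7) fails. Choose a large finite $t_1$, and never switch after $F_2$ when the waiting user last reported $F_2$. Every term then exceeds a positive constant. Such switches have positive frequency, since $P$ is irreducible and $p_{22}>0$. This policy beats round robin. $\square$

## F Proof of Theorem 8

Let $L\ge2$ be an integer, $N=L^3$ and $0<\varepsilon\le1/N$. Take the birth–death chain and rewards

$$p_{12}=p_{21}=p_{23}=p_{34}=p_{43}=1/N,\qquad p_{32}=\varepsilon,\qquad\alpha=(0,1,1,1+\varepsilon).$$

The matrix is nonnegative, tridiagonal and diagonally dominant, hence totally nonnegative [15]. Its steady state has $\pi_4\ge1/4$ and $\pi_1+\pi_2\le\varepsilon N$. Define the loss in slot $n$ by

$$\ell_n=\varepsilon^{-1}\mathbf 1\{\text{served user in state }1\}+\mathbf 1\{\text{served user not in state 4, other user in state }4\}.$$

The reward equals $1+\varepsilon\mathbf 1\{\text{some user in state }4\}-\varepsilon\ell_n$. So $\eta=\eta_0-\varepsilon\bar\ell$, where $\eta_0$ does not depend on the policy and $\bar\ell$ is the lower limit of the expected average loss. Also $\eta^*\le\eta_G\le\eta_0$.

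*Retaining policies.* Let $c_0=(3/4)^{24}\le(1-2/N)^{3N}$ and $c_1=c_0/27$. Count the monotone paths from $j$ to state 1 or state 4, using $\binom ki\ge(k/i)^i$ for the at most three jumps. This gives

$$P^k(j,1)\ge c_1\varepsilon N,\qquad P^k(j,4)\ge c_1\qquad\text{for all $j$ and }N\le k\le3N .$$

Suppose that a user reports $F_4$ in slot $n$. With probability at least $c_0$, it stays in state 4 through slot $n+N$, moves to state 3 within the next $N$ slots, and stays there through slot $n+3N$.

Condition on such a path, on the past, and on the scheduler's randomness. The next slot $n'$ in which the other user is served is then fixed, and $n'>n+N$.

- If $n'\le n+3N$, the expected loss in slot $n'$ is at least $c_1N$.
- Otherwise each of the slots $n+2N+1,\dots,n+3N$ has expected loss at least $c_1$.

Hence

$$\sum_{k=1}^{3N}\mathbb E\ell_{n+k}\ge c_0c_1N\Pr(F_4\text{ in slot }n)\ge c_0c_1N\big(\tfrac14-\mathbb E\ell_n\big).$$

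Averaging over $n$ gives $\bar\ell\ge c_2$ for an absolute constant $c_2>0$.

*A better policy.* Let $\delta$ be the largest $P^k(j,1)$ over all $j$ and $W\le k\le W+L$. At $\varepsilon=0$, state 1 is transient. We can therefore fix $W\ge L$ so that $\delta\le1/(L^2N)$ for all small $\varepsilon$. The $O(\cdot)$ terms below refer to $\varepsilon\to0$, with $L$ and $W$ fixed.

Call a user *suspended* if it reported $F_1$ or $F_2$ in the last $W$ slots. If exactly one user is suspended, serve the other. Otherwise follow a schedule with blocks of $L$ slots. Reserve the first slot of each block for user 1 and the second for user 2. In the remaining slots, serve a user whose latest report is highest.

Fix $n>W+L$. With probability $1-O(\varepsilon)$, neither channel visits $\{1,2\}$ during $[n-W-L,n]$. In that case the second term of $\ell_n$ vanishes, unless $n$ is reserved or a channel has changed state in the current block. Its expectation is thus at most $2/L+4L/N+O(\varepsilon)$.

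For the first term, suppose that a given user is served in state 1 in slot $n$. By independence, outside an event of probability $O(\varepsilon^2)$, the other user is never suspended during $[n-L,n]$. The given user is then not suspended in slot $n$. Consider its last reserved slot before $n$.

- If it was not suspended then, it was served and found in state 3 or 4. Its channel therefore made both jumps $3\to2$ and $2\to1$ within $L$ slots. This has probability at most $L^2\varepsilon/N=\varepsilon/L$.
- If it was suspended then, it visited $\{1,2\}$ during $[n-W-L,n-W-1]$ and is in state 1 in slot $n$. This has probability at most $L\cdot\varepsilon N\cdot\delta\le\varepsilon/L$.

Adding these bounds for both users gives $\bar\ell\le11/L$ for small $\varepsilon$. Thus $\eta_G-\eta^*\le11\varepsilon/L$, whereas every retaining policy satisfies

$$\eta_G-\eta\ge\eta^*-\eta\ge\varepsilon(c_2-11/L).$$

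Taking $L$ large completes the proof. $\square$
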